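# The origin is almost free: linear classification with a cosine margin about an unknown point

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cosine margin of a linear classifier depends on the point from which angles are measured. Kabán and Durrant proposed learning this origin together with the hyperplane by non-convex local search, and justified doing so inside a ball that shrinks with the sample size. We ask what it costs to let the origin range over the whole space, and show that it costs almost nothing. Maximizing the smallest cosine jointly over direction and origin is exactly a second-order cone program. The largest set that can be shattered with cosine margin $\gamma$ has $\gamma^{-2}+O(1)$ points, against $\lfloor\gamma^{-2}\rfloor$ for a fixed origin. A variant of the Perceptron makes at most $(1+\eta)\gamma^{-2}+O_\eta(1+\log\Delta)$ mistakes, where $\Delta$ is the aspect ratio of the data. Thus Novikoff's leading constant survives, and the logarithm is unavoidable. In the batch setting the logarithm disappears, giving an efficient learner with optimal sample complexity. We also match the best known efficient guarantee under Massart noise. None of the bounds depends on the dimension.

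## 1. Introduction

Let $\mathcal T^N=\{(x_n,y_n)\}_{n=1}^N$ be a training set in $\mathbb R^d\times\{-1,1\}$. A unit vector $h$ and a point $z$ define the linear classifier $x\mapsto\operatorname{sign}(h^T(x-z))$. Sliding $z$ along the decision hyperplane changes no prediction, but it does change the cosines

$$\cos\theta_n(h,z)=\frac{y_n\,h^T(x_n-z)}{\|x_n-z\|}.$$

Any guarantee stated in terms of these cosines therefore depends on a choice of origin, which the classification problem does not supply.

Kabán and Durrant [1] bound the zero-one risk in terms of the flipping probabilities $f_k(\theta_n)$. Here $f_k(\theta)$ is the probability that two vectors at angle $\theta$ have a non-positive dot product after Gaussian projection to $k$ dimensions [2]. They observe that appending a constant feature may give poor cosines. They therefore make $z$ a parameter, and apply a generic nonlinear optimizer to

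$$\mathrm{Obj}_k(h,z)=\sum_{n=1}^N f_k(\theta_n(h,z)).\tag{1.1}$$

Their justification [1, Lemma 3.6] confines $z$ to a prescribed ball, whose radius is of order $N^{-1/2}$ times the harmonic mean distance to the data.

Some restriction looks necessary. The origin brings $d$ new parameters, it enters non-convexly, and the cosines become arbitrarily sensitive to it near a data point. We remove the restriction for the smallest cosine, which governs (1.1) when $k$ is large. Two questions guide the paper.

- Can the best origin be computed, and how much capacity does the freedom to choose it add? We answer this in Section 2.
- If the data have a large cosine margin about *some* point, can a learner do as well as if it had been told that point? We answer this in Section 3.

The table compares our answers with the known results for a given origin. In it, $\eta>0$ is arbitrary.

| | Known origin | Unknown origin |
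|---|---|---|
| Maximizing the margin | quadratic program | second-order cone program |
| Largest shattered set | $\lfloor\gamma^{-2}\rfloor$ | $\gamma^{-2}+O(1)$ |
| Online mistakes | $\gamma^{-2}$ | $(1+\eta)\gamma^{-2}+O_\eta(1+\log\Delta)$ |
| Expected risk | $\gamma^{-2}/(N+1)$ | $((1+\eta)\gamma^{-2}+O_\eta(1))/(N+1)$ |
| Sample size, efficient learning with Massart noise | $\tilde O(\gamma^{-2}\epsilon^{-2})$ | $\tilde O(\gamma^{-2}\epsilon^{-2})$ |

Section 1.1 sets out definitions and tools, and all proofs are in Section 4.

### 1.1. Tools and definitions

#### 1.1.1. Margin, shattering and aspect ratio

Throughout, $h$ denotes a unit vector. A prediction of zero counts as an error.

**Definition 1.1 (Cosine margin).** The pair $(h,z)$ *has margin $\gamma$* on $(x,y)$ if $x\ne z$ and

$$y\,h^T(x-z)\ge\gamma\|x-z\|.\tag{1.2}$$

For a training set we write $\gamma^*=\sup_{h,z}\min_n\cos\theta_n(h,z)$, where $z$ ranges over all points other than the inputs.

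Condition (1.2) places the two classes in opposite halves of a double cone with apex $z$. It does not restrict their distances from $z$. The classes may be unbounded, and may come arbitrarily close to each other.

**Definition 1.2 (Capacity).** A set is *$\gamma$-shattered* if, for each of its labellings, some pair $(h,z)$ has margin $\gamma$ on all of its points. Both $h$ and $z$ may depend on the labelling. We write $V(\gamma)$ for the supremum of the sizes of such sets, over all dimensions.

**Definition 1.3 (Aspect ratio).** Let $\ell_{\min}$ and $\ell_{\max}$ be the smallest and largest distances between oppositely labelled inputs in a finite sequence. Its *aspect ratio* is $\Delta=\ell_{\max}/\ell_{\min}$. If only one label occurs we set $\Delta=1$.

#### 1.1.2. Padded coordinates

Given an *anchor* $c\in\mathbb R^d$ and a *scale* $\lambda>0$, we attach to each input $x$ the quantities

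$$r=\sqrt{\|x-c\|^2+\lambda^2},\qquad v=\frac{x-c}{r},\qquad s=\frac\lambda r.\tag{1.3}$$

Then $\|v\|^2+s^2=1$. For any point $z$ and any affine function $F$ with gradient $w_F$,

$$\frac{x-z}{r}=v-s\zeta\quad\text{where }\zeta=\frac{z-c}{\lambda},\qquad\qquad \frac{F(x)}r=w_F^Tv+s\,\frac{F(c)}\lambda.\tag{1.4}$$

#### 1.1.3. Two results from the literature

We use Bonami's lemma [3, Chapter 9]: a polynomial $Z$ of degree two in independent uniform signs satisfies $\mathrm E Z^4\le81(\mathrm EZ^2)^2$. The next result is needed only for Theorem 3.5.

**Theorem 1.4 (Diakonikolas and Zarifis [4]; Chandrasekaran et al. [5]).** Let $(x,y)$ be random with $\|x\|=1$. Suppose that for some $h$, almost surely $|h^Tx|\ge\gamma$ and $\Pr[y\ne\operatorname{sign}(h^Tx)\mid x]\le\nu<1/2$. Given $\gamma,\nu,\epsilon$, a polynomial-time algorithm uses $\tilde O(\gamma^{-2}\epsilon^{-2})$ examples and, with probability at least $9/10$, returns a homogeneous linear classifier of risk at most $\nu+\epsilon$.

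## 2. Geometry and capacity of the best origin

### 2.1. An exact convex formulation

In (1.2) the point $z$ has two roles: it locates the hyperplane, and distances are measured from it. Giving the second role to a separate point $p$ makes the condition jointly convex. The following lemma shows that this relaxation loses nothing.

**Lemma 2.1.** Let $F(x)=w^Tx+b$ with $\|w\|=1/\gamma>1$, let $p\in\mathbb R^d$, and put

$$h=\gamma w,\qquad z=p-\frac{F(p)}{\|w\|^2-1}\,w.\tag{2.1}$$

If $yF(x)\ge\|x-p\|$, then (1.2) holds, and $x\ne z$ unless $x=p$.

The reason is the classical description of a conic by focus and directrix. The surface $|F(x)|=\|x-p\|$ is a hyperboloid of two sheets, with focus $p$ and eccentricity $\|w\|$. It lies inside its asymptotic cone, and (2.1) is the apex of that cone.

**Theorem 2.2.** Suppose that $\mathcal T^N$ contains both labels and is strictly separable by an affine hyperplane. Then

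$$\frac1{\gamma^*}=\min_{w,b,p}\big\{\|w\|\;:\;y_n(w^Tx_n+b)\ge\|x_n-p\|\ \text{ for all }n\big\}.\tag{2.2}$$

Dually,

$$\gamma^*=\min_\alpha\frac{\|\sum_n\alpha_ny_nx_n\|}{\min_p\sum_n\alpha_n\|x_n-p\|},\tag{2.3}$$

where $\alpha$ ranges over non-zero vectors with $\alpha_n\ge0$ and $\sum_n\alpha_ny_n=0$. Moreover, every local maximum of $(h,z)\mapsto\min_n\cos\theta_n(h,z)$ with a positive value is a global maximum.

Problem (2.2) is a second-order cone program, and (2.1) converts its solution into a direction and an origin. Two degenerate cases need an arbitrarily small perturbation, described in the proof.

Formula (2.3) is the analogue of the distance between convex hulls in the dual of the support vector machine [6]. It divides the distance between two weighted class means by twice the mean deviation about the weighted spatial median.

Since $f_k$ is increasing, the infimum of (1.1) lies between $f_k(\arccos\gamma^*)$ and $Nf_k(\arccos\gamma^*)$. On separable data, one convex program therefore finds the best exponential rate of decay of (1.1) in $k$.

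**Corollary 2.3.** If the inputs lie in some ball of radius $R$, and some affine hyperplane separates the classes with Euclidean margin $\rho$, then $\gamma^*\ge\rho/R$.

To see this, take $p$ in (2.2) to be the centre of the ball, and scale the separator so that $\|w\|=R/\rho$. There is no converse: separable data on a line have $\gamma^*=1$, however small $\rho/R$ is.

### 2.2. The origin adds a bounded amount of capacity

With the origin fixed, the largest $\gamma$-shattered set has exactly $\lfloor\gamma^{-2}\rfloor$ points. A separate origin for every labelling adds only a constant.

**Theorem 2.4.** There is an absolute constant $C$ such that, for all $\gamma\in(0,1)$,

$$\lfloor\gamma^{-2}\rfloor+1\;\le\;V(\gamma)\;\le\;\gamma^{-2}+C.$$

In addition, $V(\gamma)\le2\gamma^{-2}+1$.

Vapnik's bound for margin hyperplanes on a ball is $\lceil R^2/\rho^2\rceil+1$ [7, 8]. Theorem 2.4 shows that, at an additive cost, $\rho/R$ may be replaced in it by the cosine margin about the best origin. By Corollary 2.3 this margin is never smaller, and it can be larger by any factor.

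The bound $2\gamma^{-2}+1$ is elementary, because the origin cancels in the difference of two oppositely labelled points. Removing the factor two requires weights that work for all origins at once. We obtain them by fitting a Student-$t$ type location and scale to the unlabelled points, in the spirit of Kent and Tyler [9].

Our proof gives $C\le10^6$, which we have not optimized. The vertices of an equilateral triangle are $\gamma$-shattered for every $\gamma<\sqrt3/2$, so $C\ge5/3$.

## 3. From geometry to algorithms: error bounds with an unknown origin

### 3.1. Rationale

If $z$ is known, the Perceptron run on $(x-z)/\|x-z\|$ makes at most $\gamma^{-2}$ mistakes [10]. If $z$ is unknown, the learner does not know how to normalize its updates, and the correct normalizers may span many orders of magnitude. The data need not even identify $z$.

It turns out to be enough that the normalizers are not too large on average. We run the Perceptron in the padded coordinates (1.3). The anchor drifts towards nearby mistakes. The scale shrinks when mistakes fall near the anchor, and grows slowly when they do not.

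### 3.2. Mistake bounds

**Anchored Perceptron.** Fix $\epsilon\le1/100$ with $1/\epsilon$ a positive integer, and let $T=\epsilon^{-10}$. Given a positive input $x^+$ and a negative input $x^-$, set $w=0$, $c=x^+$ and $\lambda=\|x^+-x^-\|$. Then repeat the following *epoch*.

1. Set $B=0$, $\sigma=0$ and $\xi=0\in\mathbb R^d$.
2. For each input compute $(v,s)$ from (1.3) and predict $\operatorname{sign}(w^Tv+Bs)$. If $y(w^Tv+Bs)\le0$, make the *update*
$$w\leftarrow w+yv,\qquad B\leftarrow B+ys,\qquad\sigma\leftarrow\sigma+s^2/T,\qquad\xi\leftarrow\xi+sv/T.$$
3. End the epoch once it contains $T$ updates or $|B|\ge\sqrt T$. Put $q=\sqrt{1+\epsilon^3(\sigma-\epsilon)}$, and set $c\leftarrow c+\lambda\xi/(2q^2)$ and then $\lambda\leftarrow\lambda/q$.

The algorithm uses $O(d)$ memory and $O(d)$ operations per example. It needs neither $\gamma$ nor $\Delta$. Its predictions are unchanged if the data are translated, rotated or rescaled.

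**Theorem 3.1.** For every $\eta>0$ there are $\epsilon$ and $C_\eta$, depending only on $\eta$, with the following property. Take any finite sequence of examples that includes the starting pair, and on which some $(h,z)$ has margin $\gamma>0$. Then the number of updates is at most

$$\frac{1+\eta}{\gamma^2}+C_\eta\Big(1+\log\frac{\|x^+-x^-\|}{\ell_{\min}}\Big).\tag{3.1}$$

An online learner obtains a starting pair with at most two mistakes, by repeating the first label until the other one appears. The ratio in (3.1) is then at most $\Delta$.

The constant $C_\eta$ is a high power of $1/\eta$. A simpler algorithm, which stores its mistakes, has small constants and is sharp in the other term.

**Proposition 3.2.** There is a deterministic polynomial-time online learner that makes at most $8\gamma^{-2}+\log_2\Delta$ mistakes whenever some $(h,z)$ has margin $\gamma>0$ on the sequence.

**Proposition 3.3.** Let $\gamma\in(0,1)$, $\Delta\ge1$ and $d>\gamma^{-2}$. Every deterministic learner makes at least $\max\{\lfloor\gamma^{-2}\rfloor+1,\lfloor\log_2\Delta\rfloor\}$ mistakes on some sequence with margin $\gamma$ and aspect ratio at most $\Delta$.

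The optimal mistake bound is therefore $\Theta(\gamma^{-2}+\log\Delta)$. It is asymptotic to $\gamma^{-2}$ when $1+\log\Delta=o(\gamma^{-2})$, and to $\log_2\Delta$ when $\gamma^{-2}=o(\log\Delta)$.

### 3.3. Risk bounds

A batch learner can choose its starting pair, and this removes the logarithm. If the sample has only one label, return that label. Otherwise, start from the closest oppositely labelled pair, breaking ties by index. Repeatedly present the misclassified example of lowest index until none remains, and return $\operatorname{sign}(w^T(x-c)+B\lambda)$.

**Theorem 3.4.** Let $\mathcal T^N$ be drawn i.i.d. from a distribution under which some $(h,z)$ has margin $\gamma>0$ almost surely. Put $\bar M=\lfloor(1+\eta)\gamma^{-2}+C_\eta\rfloor+2$. The learner above uses $O(N^2d+\bar MNd)$ operations, and its expected risk is at most $\bar M/(N+1)$. For any $\delta\in(0,1)$, with probability at least $1-\delta$ its risk is at most

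$$\frac{4e\,\big(\bar M+\lceil\log(1/\delta)\rceil\big)}{N}.$$

This order is optimal even for a known origin, by the standard lower bound on a shattered set [11]. The passage from updates to risk is the stable compression argument of Bousquet, Hanneke, Moran and Zhivotovskiy [12], of which we include a short version.

Label noise can be handled by a reduction. Some midpoint of two unlabelled inputs is an origin that keeps a third of the margin on nearly all of the distribution.

**Theorem 3.5.** Suppose that for some $(h,z)$, almost surely $|h^T(x-z)|\ge\gamma\|x-z\|>0$ and $\Pr[y\ne\operatorname{sign}(h^T(x-z))\mid x]\le\nu<1/2$. Given $\gamma,\nu,\epsilon$, a polynomial-time algorithm uses $\tilde O(\gamma^{-2}\epsilon^{-2})$ examples and, with probability at least $4/5$, returns an affine classifier of risk at most $\nu+\epsilon$.

### 3.4. Relating our results to existing work

The textbook Perceptron with an intercept makes at most $(2R/\rho)^2$ mistakes, with the radius measured from the given origin [13]. Since $\gamma^*\ge\rho/R$ and $\Delta\le R/\rho$, Theorem 3.1 implies the bound $(1+\eta)(R/\rho)^2+O_\eta(1)$, where $R$ is now the radius of the smallest enclosing ball. When $\gamma^*$ is bounded below, the dependence on $R/\rho$ becomes logarithmic. The usual bounds for cutting-plane learners [14] are also logarithmic in $R/\rho$, but carry a factor of $d$.

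For a fixed origin, tight uniform margin bounds are due to Larsen and Schalburg [15]. Methods for centring data before training a kernel classifier were studied by Meilă [16].

The compressive classifier of [1] has an intercept, so Theorem 2.1 there can be applied to translated data. This already gives a dimension-free guarantee for any origin, with a target dimension of order $\gamma^{-2}\log N$ in the role of the capacity. Theorems 2.4 and 3.4 remove the logarithm and recover the leading constant of the known-origin bounds.

In nonparametric statistics the vectors $(x-z)/\|x-z\|$ are called spatial signs. Convergence of their averages, uniformly in $z$, is studied by Chakraborty and Chaudhuri [17] and, independently of the dimension, by Gnettner, Yeon and Kokoszka [18]. Our proofs do not use uniform convergence. To our knowledge the exact program (2.2), the additive capacity bound and the mistake bounds are new.

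## 4. Proofs of Main Results

### 4.1. Proofs for the convex formulation

#### 4.1.1. Proof of Lemma 2.1

Write $x-p=th+u$ with $u\perp h$, and let $\beta=\gamma F(p)$. The hypothesis reads

$$y(t+\beta)\ge\gamma\sqrt{t^2+\|u\|^2}.$$

By (2.1), $x-z=t'h+u$ with $t'=t+\beta/(1-\gamma^2)$. First,

$$(1-\gamma^2)\,yt'=y(t+\beta)-\gamma^2yt\ge(\gamma-\gamma^2)|t|\ge0.$$

Second,

$$(1-\gamma^2)t'^2=(t+\beta)^2-\gamma^2t^2+\frac{\gamma^2\beta^2}{1-\gamma^2}\ge\gamma^2\|u\|^2+\frac{\gamma^2\beta^2}{1-\gamma^2}.$$

Hence $yt'\ge\gamma\sqrt{t'^2+\|u\|^2}$, which is (1.2). If $\beta\ne0$ then $t'\ne0$, so $x\ne z$. If $\beta=0$ then $z=p$. $\square$

#### 4.1.2. Proof of Theorem 2.2

Scaling up a separating affine function shows that (2.2) is strictly feasible. For a feasible triple and an oppositely labelled pair,

$$\|x^+-x^-\|\le\|x^+-p\|+\|x^--p\|\le w^T(x^+-x^-),\tag{4.1}$$

and $-w^Tx^+\le b\le-w^Tx^-$. So $\|w\|\ge1$, and a bound on $w$ gives bounds on $p$ and $b$. The minimum $W$ in (2.2) is therefore attained.

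*The primal formula.* A pair $(h,z)$ with margin $\gamma>0$ gives the feasible triple $(h/\gamma,-h^Tz/\gamma,z)$. Hence $\gamma^*\le1/W$.

Conversely, if $W>1$, Lemma 2.1 gives a pair satisfying (1.2) at every example with $\gamma=1/W$. If its origin equals an input $x_n$, replace it by $z-\tau y_nh$ with $\tau>0$ small. The cosine at $x_n$ becomes $1$, and the others change continuously. If $W=1$, first multiply $(w,b)$ by a factor slightly above one. In all cases $\gamma^*\ge1/W$.

*The dual formula.* Let $\alpha\ge0$ with $\sum_n\alpha_ny_n=0$. Summing the constraints with weights $\alpha_n$ gives, for every feasible triple,

$$\sum_n\alpha_n\|x_n-p\|\le\|w\|\,\Big\|\sum_n\alpha_ny_nx_n\Big\|.\tag{4.2}$$

So every ratio in (2.3) is at least $1/W$.

By Slater's condition, an optimal triple has Lagrange multipliers $\alpha\ge0$ for the objective $\frac12\|w\|^2$. They satisfy $w=\sum_n\alpha_ny_nx_n$ and $\sum_n\alpha_ny_n=0$, and $p$ minimizes $\sum_n\alpha_n\|x_n-p\|$. By complementary slackness this minimum is $W^2$. The ratio for this $\alpha$ is thus $1/W$.

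*Local maxima.* Let $(h,z)$ have smallest cosine $\gamma\in(0,\gamma^*)$. Move its feasible triple a small fraction $\tau$ of the way towards an optimal triple. By convexity the result is feasible, and $1<\|w_\tau\|<1/\gamma$. Formula (2.1) is continuous in $\tau$ and returns $(h,z)$ at $\tau=0$. So there are pairs arbitrarily close to $(h,z)$ with a strictly larger margin. $\square$

### 4.2. Proofs for the capacity bound

#### 4.2.1. Two lemmas

**Lemma 4.1.** Let $x_1,\dots,x_N$ be distinct and let $1<\kappa<N$. There are an anchor and a scale for which

$$\sum_ns_nv_n=0,\qquad\sum_ns_n^2=\kappa.\tag{4.3}$$

*Proof.* Consider the function

$$(c,\lambda)\mapsto\sum_n\log(\|x_n-c\|^2+\lambda^2)-\kappa\log\lambda^2.$$

Projecting $c$ onto the convex hull of the points does not increase it. It is at least $(N-\kappa)\log\lambda^2$, which tends to infinity with $\lambda$.

Let $2a$ be the smallest distance between the points. At most one point is closer than $a$ to $c$. So for $\lambda\le a$ the function is at least $(1-\kappa)\log\lambda^2+(N-1)\log a^2$, which tends to infinity as $\lambda\to0$.

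A global minimizer therefore exists, and its stationarity equations are (4.3). $\square$

Fix such an anchor and scale. Let $G$ be the Gram matrix of the $v_n$, and let $\mu$ be its largest eigenvalue.

**Lemma 4.2.** For $\zeta\in\mathbb R^d$ put $b_n=\|v_n-s_n\zeta\|-v_n^T(v_n-s_n\zeta)\ge0$. Then

$$\|\zeta\|\le2+\frac{32\sum_nb_n+9\mu}{\kappa}.$$

*Proof.* We may assume $D:=\|\zeta\|\ge2$. Write

$$t_n=s_nD,\qquad p_n=v_n^T\zeta/D,\qquad u_n=v_n-s_n\zeta,\qquad\psi(t)=\min(t,t^2).$$

Then $\sum_np_n^2\le\mu$, and $\sum_np_nt_n=0$ by (4.3). The set $I=\{n:|p_n|>1/2\}$ has at most $4\mu$ elements.

For $n\notin I$, we use $s_n^2\le s_n\le t_n/2$ to get

$$\|u_n\|^2-(v_n^Tu_n)^2=s_n^2\big(\|v_n\|^2-2p_nt_n\big)+t_n^2(1-p_n^2)\ge-s_n^2t_n+\tfrac34t_n^2\ge\tfrac14t_n^2.$$

The left side equals $b_n(\|u_n\|+v_n^Tu_n)$, which is at most $2(1+t_n)b_n$. Hence $\psi(t_n)\le16b_n$ for $n\notin I$.

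For $n\in I$, we have $b_n=\|u_n\|-\|v_n\|^2+p_nt_n\ge t_n-2+p_nt_n$. Also $pt\le p^2+\psi(t)$ whenever $|p|\le1$ and $t\ge0$. Therefore

$$\sum_{n\in I}t_n\le\sum_{n\in I}b_n+8\mu+\sum_{n\notin I}p_nt_n\le\sum_{n\in I}b_n+9\mu+\sum_{n\notin I}\psi(t_n).$$

Together these give $\sum_n\psi(t_n)\le32\sum_nb_n+9\mu$. Finally, $\psi(t_n)\ge s_n^2D$, so $\sum_n\psi(t_n)\ge\kappa D$. $\square$

#### 4.2.2. Proof of Theorem 2.4

*The lower bound.* Let $N=\lfloor\gamma^{-2}\rfloor+1$, and take the standard basis vectors $e_n$ of $\mathbb R^N$, with centroid $p$. Given a label vector $y$, let $w=y/(\gamma\sqrt N)$ and $b=0$. Then $\|w\|=1/\gamma$ and

$$y_nw^Te_n=\frac1{\gamma\sqrt N}\ge\sqrt{\frac{N-1}N}=\|e_n-p\|.$$

Lemma 2.1 gives a pair with margin $\gamma$.

For the upper bounds, let $x_1,\dots,x_N$ be $\gamma$-shattered. For each labelling, (4.2) holds with $\|w\|=1/\gamma$ and with $p$ equal to the origin $z$ chosen for that labelling.

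*The bound $2\gamma^{-2}+1$.* Form $m=\lfloor N/2\rfloor$ disjoint pairs. Give the two points $x,x'$ of each pair weight $1/\|x-x'\|$ and opposite labels, oriented at random. The left side of (4.2) is at least $m$. The vector on the right is a randomly signed sum of $m$ unit vectors, so it has norm at most $\sqrt m$ for some orientation. Hence $m\le\gamma^{-2}$.

*The bound $\gamma^{-2}+C$.* Let $K=1300$ and $\kappa=648K$. We may assume $N>\kappa$, and we apply Lemma 4.1.

**Step 1: choosing the labels.** For independent uniform signs $y_n$, put

$$Q=\Big\|\sum_ny_nv_n\Big\|^2,\qquad L=\sum_ny_ns_n,\qquad L'=\sum_ny_ns_n\|v_n\|^2,\qquad U=\sum_ny_ns_n^2v_n.$$

We have $\mathrm EQ=N-\kappa$. The variable $Z=Q-\mathrm EQ$ has variance $\tau^2=2\sum_{m\ne n}G_{mn}^2$. Since the diagonal entries of $G$ are at most one, $\tau\ge\mu-1$.

Suppose $\tau>0$. Bonami's lemma and Hölder's inequality give $\mathrm E|Z|\ge\tau/9$. As $Z$ has mean zero, Cauchy–Schwarz yields

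$$\frac\tau{18}\le\mathrm E\max(-Z,0)\le\frac\tau{36}+\tau\sqrt{\Pr[Z\le-\tau/36]}.$$

Thus $\Pr[Z\le-\tau/36]\ge1/1296$. This also holds when $\tau=0$.

Next, $\mathrm E(L^2+L'^2+\|U\|^2)=\sum_ns_n^2(1+\|v_n\|^2)\le2\kappa$. By Markov's inequality, this sum of squares exceeds $2K\kappa$ with probability at most $1/K<1/1296$. We may therefore fix a labelling for which

$$Q\le N-\kappa-\frac{\mu-1}{36},\qquad|LL'|\le K\kappa,\qquad|L|\,\|U\|\le K\kappa,\qquad|L|\le\frac\kappa2.\tag{4.4}$$

**Step 2: choosing the weights.** Let $a_n=1-y_ns_nL/\kappa$, which is at least $1/2$, and let $\alpha_n=a_n/r_n$. By (4.3),

$$\sum_n\alpha_ny_n=\frac1\lambda\Big(L-\frac L\kappa\sum_ns_n^2\Big)=0,\qquad\sum_n\alpha_ny_nx_n=\sum_na_ny_nv_n=\sum_ny_nv_n.$$

Let $z$ be the origin for this labelling, and let $\zeta=(z-c)/\lambda$. Then (4.2) and (1.4) give

$$\sum_na_n\|v_n-s_n\zeta\|\le\gamma^{-1}\sqrt Q\le\tfrac12(\gamma^{-2}+Q).\tag{4.5}$$

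**Step 3: a lower bound valid for every origin.** With $b_n$ as in Lemma 4.2, and using (4.3) and (4.4),

$$\begin{aligned}\sum_na_n\|v_n-s_n\zeta\|&=\sum_na_nb_n+(N-\kappa)-\frac{LL'}\kappa+\frac L\kappa\,U^T\zeta\\&\ge\tfrac12\sum_nb_n+N-\kappa-K-K\|\zeta\|.\end{aligned}$$

Lemma 4.2 gives $K\|\zeta\|\le2K+\frac12\sum_nb_n+\mu/72$. So the left side of (4.5) is at least $N-\kappa-3K-\mu/72$.

When we substitute the bound on $Q$ from (4.4), the terms in $\mu$ cancel. What remains is

$$\gamma^{-2}\ge N-\kappa-6K-\tfrac1{36}>N-10^6.\qquad\square$$

### 4.3. Proofs of the mistake bounds

#### 4.3.1. Proof of Theorem 3.1

Let $F_0(x)=h^T(x-z)/\gamma$. By (4.1), its values on the two classes are separated by a gap of length at least $\ell_{\min}$. Let $b_0$ be the midpoint of that gap, and put $F=F_0+\epsilon(F_0-b_0)$. The gradient $w_F$ has norm $W=(1+\epsilon)/\gamma$, and every example satisfies

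$$yF(x)\ge\|x-z\|+\epsilon\,\ell_{\min}/2.$$

Suppose there are $M\ge1$ updates, indexed by $t$, in $J$ epochs. For the analysis, we apply step 3 of the algorithm after the last epoch even if it is incomplete. Write $c_j,\lambda_j$ for the anchor and scale in epoch $j$, and $B_j$ for the final value of $B$ in that epoch. Define

$$\zeta_j=\frac{z-c_j}{\lambda_j},\qquad D_j=\|\zeta_j\|,\qquad E_j=\frac{|F(c_j)|}{\lambda_j},$$

$$m_t=\frac{y_tF(x_t)}{r_t},\qquad P=\sum_tm_t,\qquad S=\sum_ts_t^2.$$

For an update $t$ in epoch $j$, (1.4) gives

$$m_t\ge\|v_t-s_t\zeta_j\|+\frac{\epsilon\,\ell_{\min}s_t}{2\lambda_j}.\tag{4.6}$$

Since $\|x^+-z\|\le F(x^+)\le F(x^+)-F(x^-)\le W\lambda_1$, both $D_1$ and $E_1$ are at most $W$. At the end of each epoch we have $0\le\sigma\le1$, $\|\xi\|^2\le\sigma$ and $\frac12\le q^2\le2$.

We show that $P$ is at most about $W\sqrt M$ and at least about $M$.

**Step 1: the Perceptron inequality.** Each $(v_t,s_t)$ is a unit vector, so an update raises $\|w\|^2+B^2$ by at most one. The final $w$ therefore satisfies $\|w\|^2+\sum_jB_j^2\le M$.

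Every epoch except possibly the last has $T$ updates or has $B_j^2\ge T$. Hence

$$TJ\le2M+T.\tag{4.7}$$

Also $|B_j|\le\sqrt T+1\le2\sqrt T$. So by (1.4),

$$P=w_F^Tw+\sum_jB_j\frac{F(c_j)}{\lambda_j}\le W\sqrt M+2\sqrt T\sum_{j=1}^JE_j.\tag{4.8}$$

**Step 2: the cost of resetting the intercept.** Since $\lambda sv=s^2(x-c)$, the new anchor is the convex combination

$$c_{j+1}=\Big(1-\frac\sigma{2q^2}\Big)c_j+\frac1{2q^2T}\sum_{t\in j}s_t^2x_t,$$

where $t\in j$ ranges over the updates of epoch $j$. Applying $F$ and dividing by $\lambda_{j+1}=\lambda_j/q$ gives

$$E_{j+1}\le\Big(q-\frac\sigma{2q}\Big)E_j+\frac1{2qT}\sum_{t\in j}s_tm_t\le\Big(1-\frac{\epsilon^4}2\Big)E_j+\frac1T\sum_{t\in j}m_t.$$

Here we used $q\le1+\epsilon^3(\sigma-\epsilon)/2$ and $\sigma/(2q)\ge\epsilon^3\sigma/2$.

Summing over $j$ gives $\sum_{j\le J}E_j\le2\epsilon^{-4}(W+P/T)$. As $T=\epsilon^{-10}$, (4.8) becomes

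$$(1-4\epsilon)P\le W\sqrt M+4\epsilon^{-9}W.\tag{4.9}$$

**Step 3: the cost of not knowing the origin.** We have $\zeta_{j+1}=q\zeta_j-\xi/(2q)$, and hence

$$D_{j+1}^2-D_j^2\le\epsilon^3(\sigma-\epsilon)D_j^2-\xi^T\zeta_j+\sigma.$$

Introduce the potential

$$\phi_j=2\epsilon^{-4}\Big(\sqrt{1+\epsilon^4D_j^2}-1\Big),$$

which satisfies $0\le\phi_j\le2\epsilon^{-2}D_j$. It is a concave function of $D_j^2$, with derivative $\omega_j=(1+\epsilon^4D_j^2)^{-1/2}\le1$. An epoch has at most $T$ updates, so

$$T(\phi_{j+1}-\phi_j)\le\sum_{t\in j}\omega_j\big[\epsilon^3s_t^2D_j^2-\epsilon^4D_j^2-s_tv_t^T\zeta_j+s_t^2\big].$$

We bound the summand using three facts.

- We have $\omega_jD_j\le\epsilon^{-2}$, and $s_tD_j\le m_t+1$ by (4.6). Thus $\omega_j\epsilon^3s_t^2D_j^2\le\epsilon(m_t+1)$.
- Again by (4.6), $-s_tv_t^T\zeta_j=v_t^T(v_t-s_t\zeta_j)-\|v_t\|^2\le m_t-1+s_t^2$.
- By definition, $\omega_j(1+\epsilon^4D_j^2)\ge1$.

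Each summand is therefore at most $(1+\epsilon)m_t+2s_t^2-(1-\epsilon)$. Summing over the epochs, and using $T\phi_1\le2\epsilon^{-12}W$, gives

$$(1-\epsilon)M\le(1+\epsilon)P+2S+2\epsilon^{-12}W.\tag{4.10}$$

**Step 4: the cost of changing scale.** We have $\log(1+u)\ge u/2$ on $[0,1]$ and $\log(1+u)\ge2u$ on $[-\frac12,0]$. Hence $\log q^2\ge\epsilon^3(\sigma/2-2\epsilon)$. Summing over the epochs,

$$S\le4\epsilon TJ+4\epsilon^{-13}\log(\lambda_1/\lambda_{J+1}).$$

The scale decreases in epoch $j$ only if $\sigma>\epsilon$. Some update in that epoch then has $s_t\ge\epsilon$, and (4.6) gives $P\ge\epsilon^2\ell_{\min}/(2\lambda_j)$. Since $q\le2$, it follows by induction that

$$\lambda_{J+1}\ge\min\{\lambda_1,\ \epsilon^2\ell_{\min}/(4P)\}.$$

As $\lambda_1\ge\ell_{\min}$, we obtain

$$\log(\lambda_1/\lambda_{J+1})\le\log(\lambda_1/\ell_{\min})+\log(1+4\epsilon^{-2}P).$$

Let $\Lambda=1+\log(\lambda_1/\ell_{\min})$, and let $A_\epsilon$ denote constants that depend only on $\epsilon$ and may change from line to line. We have $4\epsilon^{-13}\log(1+4\epsilon^{-2}P)\le\epsilon P+A_\epsilon$. With (4.7), this gives

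$$S\le8\epsilon M+\epsilon P+A_\epsilon\Lambda.\tag{4.11}$$

**Step 5: conclusion.** Substituting (4.11) and then (4.9) into (4.10) gives

$$M\le aW\sqrt M+A_\epsilon(W+\Lambda),\qquad a=\frac{1+3\epsilon}{(1-4\epsilon)(1-17\epsilon)}.$$

Now $aW\sqrt M\le(a^2W^2+M)/2$, so

$$M\le a^2W^2+A_\epsilon(W+\Lambda)\le(a^2+\epsilon)W^2+A_\epsilon\Lambda.$$

Choosing $\epsilon$ so that $(a^2+\epsilon)(1+\epsilon)^2\le1+\eta$ proves (3.1). $\square$

#### 4.3.2. Proof of Proposition 3.2

We combine bisection with a margin Perceptron run on differences of examples, a device familiar from ranking. After obtaining a starting pair, store that pair and all later mistakes. While some stored pair satisfies

$$w^T(x^+-x^-)<2\|x^+-x^-\|,$$

add $(x^+-x^-)/\|x^+-x^-\|$ to $w$, which is initially zero. Let $g=\min w^T(x^+-x^-)$ over the stored pairs. Predict by thresholding $w^Tx$ at the middle of this gap.

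An addition raises $\|w\|^2$ by at most $5$, and by (4.1) it raises $h^Tw$ by at least $\gamma$. So there are at most $5\gamma^{-2}$ additions. The starting pair uses two of them and leaves $g\le2\ell_{\max}$.

A mistake followed by no additions at least halves $g$. A mistake followed by $a\ge1$ additions multiplies $g$ by at most $1+a/2\le3^a/2$, because the two points attaining the old gap are at distance at most $g/2$. Since $g\ge2\ell_{\min}$ at every prediction, after $M$ such mistakes we have

$$2\ell_{\min}\le2\ell_{\max}\,2^{-M}\,3^{5\gamma^{-2}-2}.$$

Including the two initial mistakes, the total is at most $M+2\le\log_2\Delta+8\gamma^{-2}$. $\square$

#### 4.3.3. Proof of Proposition 3.3

For the first term, present the basis vectors from the lower bound in Theorem 2.4, and contradict every prediction. The aspect ratio is one.

For the second term, work on a line. Present $(0,-1)$ and $(1,+1)$. Then present the midpoint of the current gap $\lfloor\log_2\Delta\rfloor$ times, again contradicting every prediction. The aspect ratio is at most $\Delta$, and any origin inside the final gap gives margin one. $\square$

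### 4.4. Proofs of the risk bounds

#### 4.4.1. Proof of Theorem 3.4

The starting pair attains $\ell_{\min}$, so the logarithm in (3.1) vanishes. The learner thus stops after at most $\bar M-2$ updates, with no training errors. This also gives the running time.

Draw $N+p$ examples. For a non-empty index set $A$, let $H(A)$ be the output on those examples, taken in index order. Let $U(A)$ consist of the indices of the starting pair and of the updates. If $A$ has only one label, let $U(A)$ consist of its first index. Then $|U(A)|\le\bar M$, and

$$U(A)\subseteq A'\subseteq A\quad\Longrightarrow\quad H(A')=H(A),\tag{4.12}$$

because the two runs make identical choices.

Call a set $I$ of $p$ indices *bad* if $H(I^c)$ errs on every example in $I$. Each fixed $I$ is bad with probability $\mathrm E[\mathrm{risk}^p]$.

For $p=1$, (4.12) shows that a bad index must be used in the run on all $N+1$ examples. So the expected risk is at most $\bar M/(N+1)$.

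For general $p$, let $A$ be a uniformly random set of indices. For each bad $I$, the event $U(I^c)\subseteq A\subseteq I^c$ has probability at least $2^{-\bar M-p}$. On this event $I$ is exactly the error set of $H(A)$, so the events for different bad sets are disjoint. There are thus at most $2^{\bar M+p}$ bad sets. For $p\ge\bar M$ it follows that

$$\mathrm E[\mathrm{risk}^p]\le2^{\bar M+p}\binom{N+p}p^{-1}\le\Big(\frac{4p}N\Big)^p.$$

Markov's inequality with $p=\bar M+\lceil\log(1/\delta)\rceil$ completes the proof. $\square$

#### 4.4.2. Proof of Theorem 3.5

Let $n_0\ge1/\epsilon$ be a sufficient sample size in Theorem 1.4 for margin $\gamma/3$ and accuracy $\epsilon/3$. Draw $m=20000\,n_0$ unlabelled inputs, and independently $n_0$ labelled examples.

For each midpoint $z'$ of two unlabelled inputs, run the algorithm of Theorem 1.4 on the examples $((x-z')/\|x-z'\|,y)$. Discard any run that is undefined or exceeds its time bound. Together with the two constant classifiers, this gives $O(m^2)$ affine candidates. Return the best one on a fresh sample of size $O(\epsilon^{-2}\log m)$. By Hoeffding's inequality, with probability $0.99$ its risk is within $\epsilon/3$ of that of the best candidate.

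It remains to show that a good candidate exists. Write $a(x)=h^T(x-z)$. Let $a^+$ be the least positive value and $a^-$ the greatest negative value of $a$ on the unlabelled inputs. Set them to $+\infty$ or $-\infty$ respectively if there is no such value. Let $\Gamma=\{x:a^-<a(x)<a^+\}$.

By exchangeability the expected mass of $\Gamma$ is at most $2/(m+1)$. So with probability $0.99$ its mass is at most $1/(100n_0)$, and we assume this from now on. If $a^+$ or $a^-$ is infinite, a constant classifier has risk at most $\nu+\epsilon/100$.

Otherwise let $x^\pm$ attain $a^\pm$, let $z'$ be their midpoint, and put $g=(a^+-a^-)/2$. For almost every $x$ with $a(x)\ge a^+$, the number $a'=h^T(x-z')$ is at least $g$, and (4.1) gives

$$\|x-z'\|\le\|x-x^-\|+\tfrac12\|x^+-x^-\|\le\frac{a'+g}\gamma+\frac g\gamma\le\frac{3a'}\gamma.$$

The negative side is symmetric. Thus outside $\Gamma$, the pair $(h,z')$ gives the noiseless labels with margin $\gamma/3$.

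With probability $0.99$ all $n_0$ labelled examples avoid $\Gamma$. Conditionally on this, their normalized versions are i.i.d. from a distribution that satisfies the hypotheses of Theorem 1.4. With conditional probability $9/10$, the corresponding candidate then has risk at most $\nu+\epsilon/3+\epsilon/100$ under the original distribution. The failure probabilities sum to less than $1/5$. $\square$

## 5. Conclusions

The origin from which a cosine margin is measured can be left unrestricted. The best one is found by a convex program, it adds a bounded amount to the capacity, and efficient learners compete with it while keeping the leading constant of the classical Perceptron bounds. Online, the only further cost is the additive logarithm that is already needed to locate a threshold on a line.

Two matters remain open. The constants $C$ and $C_\eta$ from our proofs are large, and we do not know whether $V(\gamma)\le\gamma^{-2}+2$. Also, the exact convex formulation concerns the smallest cosine. We have not determined the complexity of minimizing the flipping objective (1.1) over all origins for a fixed $k$.
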